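# The Minimax Sample Size for Sure Screening of Correlated Qualitative Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariate can be important in a regression and still be marginally independent of the response. We determine how many rows of a massive dataset must be read to retain such covariates when they are qualitative. The model is additive in $p$ covariates with at most $l$ levels each, and the rows are i.i.d. with an unknown covariate distribution. Sparsity, signal strength, response moments, relative level frequencies and design eigenvalues obey fixed bounds, and three active covariates are allowed. Let $\kappa$ bound the condition number of the active design, and suppose that deleting any active covariate loses at least a share $\Delta$ of the explained variance. For rational $\kappa$ and large $l,p$, the minimax number of rows for sure screening is of order

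$$
l^{1-\frac1{2k}}(\log p)^{\frac1{2k}}+\log p,\qquad k=1+\left\lfloor\frac{\operatorname{arcosh}(\Delta^{-1/2})}{\operatorname{arcosh}\{(\kappa+1)/(\kappa-1)\}}\right\rfloor .
$$

This holds for every permitted model size between a constant and $\sqrt p$. The exponent of $l$ thus climbs through $1/2,3/4,5/6,\ldots$, and every jump is located exactly. The upper bound is attained by an iterative method that works on one subsample at a time and fits no regression. The lower bound holds for all procedures, even without noise.

**Key words:** Chebyshev polynomial; Iterative screening; Minimax lower bound; Qualitative covariate; Subsampling.

## 1 Introduction

Sure independence screening (Fan and Lv, 2008) ranks covariates by their marginal association with the response. Zhu et al. (2022) adapted it to data that do not fit in memory, by combining R-squared statistics from $B$ subsamples of size $n$. Their supplement raises two difficulties separately. One is that a qualitative covariate may have a large number $l$ of levels. Their conditions for the averaged measure then require $n\gg l(\log p)^2$ and $nB\gg l^2\log p$. The other is that correlation may hide an important covariate from every marginal measure. For this they suggest iterating on regression residuals, and they support the suggestion by simulation.

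This article concerns what happens when the two difficulties meet. A marginal effect can be detected from about $\sqrt l$ rows, because pairs of rows then begin to share a level. With far fewer than $l$ rows, however, most levels are never observed, so the coefficients needed to form residuals are mostly unavailable. It is not clear whether a hidden covariate can be found at all in this range.

We show that it can, and we find the cost under the fixed bounds of Section 2.1. The cost depends on the number $k$ of rounds of iteration needed, in the worst case, to expose an active covariate. Such a covariate is revealed by chains of $2k$ rows in which neighbouring rows share a level. A sample of $N$ rows contains about $N^{2k}/l^{2k-1}$ chains of a given kind. We prove that on the order of $\log p$ chains suffice, and that no procedure can succeed with a sample of smaller order. For example, $\kappa=3$ and $\log p\le l$ give the following orders.

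| Share $\Delta$ | Minimax number of rows |
|---|---|
| $1/4<\Delta\le1$ | $l^{1/2}(\log p)^{1/2}$ |
| $1/49<\Delta\le1/4$ | $l^{3/4}(\log p)^{1/4}$ |
| $1/676<\Delta\le1/49$ | $l^{5/6}(\log p)^{1/6}$ |

Earlier remedies for hidden covariates, such as forward regression (Wang, 2009) and tilting (Cho and Fryzlewicz, 2012), are based on fitted regressions. So are the group Lasso (Lounici et al., 2011) and recent methods for categorical predictors (Nowakowski et al., 2022; Behdin et al., 2026). Guarantees obtained by estimating a group of $l$ unrestricted coefficients need at least order $l$ rows. The $\sqrt l$ threshold for coincidences is familiar from distribution testing (Paninski, 2008). Its version with limited memory (Diakonikolas et al., 2019; Canonne and Yang, 2023) parallels our case $k=1$.

The closest work is Kong and Valiant (2018). They estimate the total unexplained variance of a linear model from fewer observations than covariates, by combining chain-shaped statistics with polynomial approximation. They also prove lower bounds of the same general form. Our upper bound builds on their idea. Their theory for unknown covariance concerns linear images of independent coordinates with bounded fourth moments, which excludes many-level dummy variables, and it does not identify relevant covariates. Here we obtain the exact integer $k$ for screening and the exact power of $\log p$. The main new ingredient is a finite model that attains the Chebyshev bound and hides one covariate from *all* statistics of small trees of rows.

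Several other ideas are borrowed. Our search over sequences of covariates resembles that of Kushilevitz and Mansour (1993). Lower bounds based on indistinguishable small collision patterns go back to Raskhodnikova et al. (2009) and Valiant (2011). The link between Chebyshev polynomials and worst-case iteration counts is classical (Nemirovsky and Yudin, 1983).

Section 2 gives the model and the method, Section 3 the theorems, and Section 4 an extension and the remaining limitations. All proofs are in the appendices.

## 2 Iterative Path Screening

### 2.1 Model and Notations

The rows $O_i$ are independent copies of $O=(Y,Z_1,\ldots,Z_p)$. Here $Z_j\in\{1,\ldots,l_j\}$ with $l_j\le l$, and $\pi_j(z)=P(Z_j=z)$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$. Let $H_j$ be the space of centered functions of $Z_j$. The model is

$$
Y=\mu+m+\varepsilon,\qquad m=\sum_{j\in\mathcal M_T}f_j(Z_j),\qquad f_j\in H_j,\qquad E(\varepsilon\mid Z_1,\ldots,Z_p)=0 .
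$$

The share of explained variance lost by deleting an active covariate $j$ and refitting is

$$
\Delta_j=\operatorname{dist}^2\Big(m,\sum_{i\in\mathcal M_T\setminus\{j\}}H_i\Big)\Big/\|m\|^2 .
$$

Let $\mathcal Z_j=\sqrt{l_j}\,\{I(Z_j=z)\}_{z\le l_j}$ be the scaled dummy vector. Denote by $\Sigma$ the covariance matrix of $(\mathcal Z_j)_{j\le p}$, and by $\Sigma_T$ that of $(\mathcal Z_j)_{j\in\mathcal M_T}$. Fix constants $\nu\ge3$, $\tau\ge2$, $s\ge3$, $v,\Delta\in(0,1]$, and a rational $\kappa>1$.

**Assumption 1 (Moments).** $EY^2\le1$ and $EY^4\le\nu$.

**Assumption 2 (Levels and Correlation).**

(a) $l_j\pi_j(z)\le\tau$ for all $j,z$.

(b) $\lambda_{\max}(\Sigma)\le\tau$.

(c) The nonzero eigenvalues of $\Sigma_T$ lie in $[\alpha,\kappa\alpha]$ for some $\alpha\ge1/\kappa$.

**Assumption 3 (Signal).** $|\mathcal M_T|\le s$, $\|m\|^2\ge v$, and $\Delta_j\ge\Delta$ for all $j\in\mathcal M_T$.

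No marginal signal is assumed. Let $\mathcal P(l,p)$ be the class of distributions satisfying these assumptions. A procedure may use the six constants and the $l_j$, but not the $\pi_j$ or $\Sigma$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on the six constants.

Let $T_t$ be the Chebyshev polynomial of degree $t$, so that $T_t(\cosh\theta)=\cosh t\theta$. Define

$$
x_\kappa=\frac{\kappa+1}{\kappa-1},\qquad k=\min\{t\ge1:\Delta\,T_t^2(x_\kappa)>1\}. \tag{2.1}
$$

This is the integer in the abstract. Rationality of $\kappa$ is used only in the lower bound, and it matters only at the jumps of $k$. If $\Delta T_{k-1}^2(x_\kappa)<1$, an irrational $\kappa$ can be lowered to a rational one without changing $k$.

### 2.2 Path Screening Measures

Define the operators

$$
\Pi h=h-Eh,\qquad K_jh=\tau^{-1}l_j\pi_j(Z_j)E(h\mid Z_j),\qquad Q_j=\Pi K_j\Pi .
$$

By Assumption 2(a), $K_j$ is a contraction on both $L^2$ and $L^\infty$. A *word* is a finite sequence of covariate indices, with repetitions allowed, and $wj$ is the word $w$ followed by $j$. Set

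$$
h_\emptyset=\Pi Y,\qquad h_{wj}=Q_jh_w,\qquad \mathcal R_{wj}=\langle h_w,Q_jh_w\rangle .
$$

For a single covariate with equally likely levels, $\mathcal R_j$ is proportional to the marginal R-squared. Longer words measure association that reaches $j$ through other covariates.

For $w=(j_1,\ldots,j_t)$ we have

$$
\mathcal R_w=\langle Y,\ \Pi K_{j_1}\Pi\cdots\Pi K_{j_t}\Pi\cdots\Pi K_{j_1}\Pi Y\rangle, \tag{2.2}
$$

with $2t-1$ factors $K_j$. Suppose that $t\le k$ and expand each $\Pi$ as $I-E$. Then $\mathcal R_w$ becomes a sum of at most $4^k$ signed products, each of at most $2k+1$ *path moments*

$$
\theta=\langle g,K_{i_1}\cdots K_{i_r}g'\rangle,\qquad g,g'\in\{1,Y\},\quad 0\le r\le2k-1. \tag{2.3}
$$

Every path moment lies in $[-1,1]$.

### 2.3 Estimation from Subsamples

Take $B$ disjoint subsamples of size $n\ge2k$, for example runs of consecutive rows on the disk. Within each, form groups $0,\ldots,2k-1$ of $n_0=\lfloor n/(2k)\rfloor$ rows. Fix tuning constants $M\ge1$ and $\gamma\in(0,1]$, and replace $Y$ by $YI(|Y|\le M)$. Put

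$$
L=\max\{l,\tau n_0/\gamma\},\qquad e_j=\lceil L/l_j\rceil,\qquad L_j=e_jl_j\in[L,2L].
$$

To estimate (2.3), attach to each required entry $Z_{ij}$ an independent uniform number in $\{1,\ldots,e_j\}$. We call the pair a *refined level*. Each refined level has probability at most $\tau/L_j$. Then proceed as follows within each subsample.

**Step 1.** Declare every row of group 0 *live*, and give it its value of $g$ as a *mark*.

**Step 2.** For $t=1,\ldots,r$, scan the live rows of group $t-1$ in order. For each refined level of covariate $i_t$, keep the first such row and discard the others. A row of group $t$ is live if it shares its refined level of covariate $i_t$ with a kept row. It then inherits that row's mark.

**Step 3.** Multiply the mark of each live row of group $r$ by its value of $g'$, and add the products.

Let $\widehat\theta$ be the total over the subsamples divided by $\Lambda_r$, where

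$$
\lambda_t=\tau n_0/L_{i_t}\le\gamma,\qquad \Lambda_t=n_0B\lambda_1\cdots\lambda_t .
$$

Substituting these estimates in the expansion of (2.2) gives $\widehat R_w$. Discarding rows introduces a small bias. In return it keeps the marks bounded, which yields the sharp dependence on $p$.

Finally, choose a threshold $\eta>0$. Starting from $\mathcal W_0=\{\emptyset\}$, compute

$$
\mathcal W_t=\{wj:\ w\in\mathcal W_{t-1},\ 1\le j\le p,\ \widehat R_{wj}\ge2\eta\},\qquad t=1,\ldots,k .
$$

The selected model $\widehat{\mathcal M}$ consists of the last letters of the words in $\mathcal W_1,\ldots,\mathcal W_k$. We call this method iterative path screening (IPS).

## 3 Theoretical Properties

### 3.1 Uniform Convergence

The accuracy of IPS is governed by

$$
\mathcal I(n,B)=nB\min\{1,n/l\}^{2k-1}.
$$

**Theorem 1.** *Suppose that Assumptions 1 and 2(a) hold, $p\ge2$ and $n\ge2k$. For every $\eta>0$ there are $M,\gamma,C$, depending also on $\eta$, such that $\mathcal I(n,B)\ge C\log p$ implies*

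$$
P\Big(\max_{1\le|w|\le k}|\widehat R_w-\mathcal R_w|\le\eta\Big)\ge1-1/p .
$$

See Appendix A.1 for the proof. Since the maximum covers all words, the same subsamples can be used in every round.

### 3.2 Screening Consistency

**Theorem 2.** *There are constants $\eta,M,\gamma,C,d_0$ with the following property. Suppose that Assumptions 1–3 hold, $p\ge2$, $n\ge2k$ and $\mathcal I(n,B)\ge C\log p$. Then IPS satisfies*

$$
P\big(\mathcal M_T\subset\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le d_0\big)\ge1-1/p .
$$

See Appendix A.2 for the proof. With the same probability, IPS evaluates only $O(p)$ words. It then makes $k$ passes over the subsamples and uses $O(nBp)$ arithmetic and dictionary operations. Its memory holds one subsample and $O(p)$ running sums.

### 3.3 Lower Bound and Minimax Sample Size

Call a procedure *label-free* if the law of its output is unchanged when the level names of any covariate are permuted within any one subsample. IPS is label-free. So is every way of combining subsample ANOVA R-squares or their jackknife corrections.

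**Theorem 3.** *There are constants $l_0,C$ with the following property. Let $l\ge l_0$ and $1\le d<p-2$. Let $\widehat{\mathcal M}$ be any possibly randomized procedure based on $B$ disjoint subsamples of size $n$. If $B>1$, suppose that it is label-free. Then some $P\in\mathcal P(l,p)$ satisfies*

$$
P\big(\mathcal M_T\subset\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le d\big)\le\frac{CB\min\{n,\ n^{2k}/l^{2k-1}+n^2/l^2\}+\log2}{\log\{(p-2)/d\}} .
$$

*Under this $P$, all covariates are uniformly distributed, at most three are active, and $\varepsilon=0$.*

See Appendix A.3 for the proof. The case $B=1$ places no restriction on the procedure. In particular, it covers methods that pool level-wise moments across subsamples, with $n$ equal to the total number of rows read.

Say that a procedure *succeeds* if $P(\mathcal M_T\subset\widehat{\mathcal M},|\widehat{\mathcal M}|\le d)\ge3/4$ for all $P\in\mathcal P(l,p)$. Let $N^*(l,p,d)$ be the smallest number of rows from which some procedure succeeds. Our main result is the following.

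**Theorem 4.** *There are constants $l_0,p_0,d_0$ such that the following hold for $l\ge l_0$, $p\ge p_0$ and $d_0\le d\le\sqrt p$, with $k$ given by (2.1).*

*(a) The minimax sample size satisfies*

$$
N^*(l,p,d)\asymp l^{1-1/(2k)}(\log p)^{1/(2k)}+\log p,
$$

*and IPS attains this order.*

*(b) Let $n\ge2k$. If $k\ge2$, suppose also that $n\ge l^{1-1/(2k-2)}$. Then IPS succeeds when $\mathcal I(n,B)\ge C\log p$, and no label-free procedure succeeds when $\mathcal I(n,B)\le c\log p$.*

See Appendix A.4 for the proof.

**Remark 1.** The exponent equals $1/2$ exactly when $\Delta>\{(\kappa-1)/(\kappa+1)\}^2$. For any $\kappa>1$ it tends to one as $\Delta$ decreases to zero. For any fixed $\Delta$ it stays below one, so sure screening is possible from $o(l)$ rows whenever $\log p=o(l)$.

**Remark 2.** Part (b) gives the cost of small subsamples. In its range, with $n\le l$, a label-free method must read $nB\gtrsim(l/n)^{2k-1}\log p$ rows. The factor $l/n$ paid for marginal effects is raised to the power $2k-1$.

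## 4 Extensions and Discussions

The growth of the exponent comes from not knowing the joint distribution of the covariates.

**Proposition 1.** *Suppose that Assumptions 1–3 hold, $p\ge2$, and the distribution of $(Z_1,\ldots,Z_p)$ is known. Then some procedure attains the conclusion of Theorem 2 from $C\sqrt l\log p$ rows.*

See Appendix A.5 for the proof.

Two questions remain open. First, our constants depend on $s,v,\Delta,\kappa$ and are not optimized, so we do not give sharp rates when these vary with $l$. Second, suppose that $k\ge2$ and $n<l^{1-1/(2k-2)}$. Theorems 2 and 3 still hold, but they need not match, because of the term $n^2/l^2$. This does not affect Theorem 4(a).

## Appendix A: Proof of the Main Theorems

### A.1 Proof of Theorem 1

By the expansion of (2.2), there is an $\eta'>0$, depending only on $\eta$ and $k$, such that it suffices to estimate every path moment within $\eta'$. At most $Cp^k$ estimates are involved.

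We have $\|YI(|Y|>M)\|\le\sqrt\nu/M$, and the $K_j$ are contractions. Truncation therefore changes each path moment by at most $2\sqrt\nu/M$. Choose $M$ to make this at most $\eta'/2$. Next choose $\gamma$ with $C_kM^2\gamma\le\eta'/4$, where $C_k$ is the constant of Lemma B.2.

Since $\lambda_t\ge\frac12\min\{\tau n_0/l,\gamma\}$ and $n_0\ge n/(4k)$, we have $\Lambda_r\ge c_\gamma\mathcal I(n,B)$ for all $r\le2k-1$. Apply Lemma B.2 with $u=C'\log p$, where $C'$ is large enough for the failure probabilities to total at most $1/p$. If $\mathcal I(n,B)/\log p$ is large enough, then $u\le\Lambda_r$ and $C_kM^2\sqrt{u/\Lambda_r}\le\eta'/4$. ∎

### A.2 Proof of Theorem 2

Take $\eta$ from Lemma B.1(b), and work on the event of Theorem 1. Every $j\in\mathcal M_T$ ends a word $w$ with $|w|\le k$ and $\mathcal R_w\ge3\eta$. By Lemma B.1(a), all nonempty prefixes of $w$ satisfy the same inequality. They are therefore all retained, and $j\in\widehat{\mathcal M}$.

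Conversely, every retained word has $\mathcal R_w\ge\eta$. Lemma B.1(a) then gives $|\mathcal W_t|\le1/\eta$. Hence $|\widehat{\mathcal M}|\le d_0=k/\eta$. ∎

### A.3 Proof of Theorem 3

Appendix B.2 constructs laws of $(Y,Z_1,Z_2,Z_3)$, indexed by a labelling $\sigma$, in which $Z_1$ is active. Each covariate is uniform on $l'\in[l/2,l]$ levels. For $j\le p-2$, let $P_{j,\sigma}$ place these three covariates at positions $j,p-1,p$. Let all other covariates be independent and uniform on $l'$ levels. By Lemma B.3, $P_{j,\sigma}\in\mathcal P(l,p)$.

Draw $J$ uniformly from $\{1,\ldots,p-2\}$. Draw independent uniform labellings $\sigma^{(1)},\ldots,\sigma^{(B)}$, and generate subsample $b$ from $P_{J,\sigma^{(b)}}$. Let $\beta$ be the probability of the event

$$
\mathcal E=\{J\in\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le d\}.
$$

The smallest success probability over the $P_{j,\sigma}$ is at most $\beta$. For $B=1$ this follows by averaging. For $B>1$, any two labellings differ by permutations of level names. A label-free procedure therefore has the same output law as it would under one common labelling.

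Take the law $\mathbb Q$ of Lemma B.5, extend it by independent uniform covariates, and use it independently for each subsample. The resulting reference law does not depend on $J$. Under it, $\mathcal E$ has probability at most $d/(p-2)$. The data processing inequality, applied to the indicator of $\mathcal E$, gives

$$
\beta\log\frac{p-2}{d}-\log2\le B\,\mathrm{KL}(\mathbb P\,\|\,\mathbb Q).
$$

Lemma B.5 completes the proof. ∎

### A.4 Proof of Theorem 4

**1. Proof of (a).** Since $\mathcal I(N,1)=\min\{N,N^{2k}/l^{2k-1}\}$, the upper bound follows from Theorem 2.

For the lower bound, let $N$ be at most $\epsilon$ times the claimed order. If $\log p\ge l$, then $N\le2\epsilon\log p$. If $\log p<l$, then

$$
N^{2k}/l^{2k-1}+N^2/l^2\le(2\epsilon)^{2k}\log p+4\epsilon^2 .
$$

For large $p$, the denominator in Theorem 3 is at least $\frac13\log p$. In both cases its bound, with $B=1$, is below $3/4$ for small $\epsilon$ and large $p$.

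**2. Proof of (b).** In the stated range, $n^2/l^2\le n^{2k}/l^{2k-1}$. The numerator in Theorem 3 is thus at most $2C\mathcal I(n,B)+\log2$. Apply Theorems 2 and 3. ∎

### A.5 Proof of Proposition 1

By (2.2), $\mathcal R_w=\langle Y,G_wY\rangle$. The operator $G_w$ is now known. It is self-adjoint, has norm at most one, and has range in $H_{j_1}$. Its rank is at most $l$, so its integral kernel satisfies $EG_w^2(O_1,O_2)\le l$.

Truncate $Y$ at $M$, which changes $\mathcal R_w$ by at most $2\sqrt\nu/M\le\eta/2$ for large $M$. On $n$ rows, the U-statistic with kernel $Y_1Y_2G_w(O_1,O_2)$ has variance at most

$$
4M^2/n+2M^4l/\{n(n-1)\}.
$$

For $n=\lceil C\sqrt l\rceil$, its error is at most $\eta$ with probability at least $3/4$. Take the median over $\lceil C\log p\rceil$ independent subsamples. Hoeffding's inequality and a union bound give the conclusion of Theorem 1, and Appendix A.2 applies unchanged. ∎

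## Appendix B: Technical Lemmas

### B.1 Technical Lemmas for the Upper Bound

**Lemma B.1.** *Suppose that Assumptions 1–3 hold.*

*(a) For nonempty $w$, $0\le\mathcal R_{wj}\le\mathcal R_w$. For every $t\ge1$, $\sum_{|w|=t}\mathcal R_w\le1$.*

*(b) There is a constant $\eta>0$ such that every $j\in\mathcal M_T$ is the last letter of a word $w$ with $|w|\le k$ and $\mathcal R_w\ge3\eta$.*

*Proof.* Define $F_j:\mathbb R^{l_j}\to L^2$ by $F_jb=b^\top(\mathcal Z_j-E\mathcal Z_j)$. Its range is $H_j$, and direct calculation gives $F_jF_j^*=\tau Q_j$. With $F=(F_1,\ldots,F_p)$ we have $\Sigma=F^*F$. Hence $\sum_jQ_j=FF^*/\tau\preceq I$, and in particular $Q_j^2\preceq Q_j$. It follows that

$$
\sum_j\mathcal R_{wj}\le\|h_w\|^2,\qquad \|h_{wj}\|^2\le\mathcal R_{wj},\qquad \|h_\emptyset\|^2\le1. \tag{B.1}
$$

These inequalities prove (a).

For (b), let $A=\sum_{i\in\mathcal M_T}Q_i$. Its range contains $m$, and its nonzero eigenvalues are those of $\Sigma_T/\tau$. Define a polynomial $q$ of degree $k-1$ by

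$$
1-yq(y)=T_k\Big(\frac{\kappa+1-2\tau y/\alpha}{\kappa-1}\Big)\Big/T_k(x_\kappa).
$$

Its coefficients are bounded by a constant, because $\alpha\ge1/\kappa$. Since $|T_k|\le1$ on $[-1,1]$, Assumption 2(c) gives $\|m-Aq(A)m\|\le\|m\|/T_k(x_\kappa)$.

In $Aq(A)m=\sum_iQ_iq(A)m$, the $i$th term lies in $H_i$. The definition of $\Delta_j$ therefore gives

$$
\|Q_jq(A)m\|\ge\big\{\sqrt\Delta-1/T_k(x_\kappa)\big\}\sqrt v .
$$

The right side is a positive constant by (2.1).

Because $Q_iY=Q_im$, we have $Q_jA^tm=\sum_{w\in\mathcal M_T^t}h_{wj}$. Thus $Q_jq(A)m$ is a combination, with bounded coefficients, of at most $ks^{k-1}$ functions $h_{wj}$ with $|wj|\le k$. One of them has norm at least a positive constant. Now use (B.1). ∎

**Lemma B.2.** *Suppose that Assumption 2(a) holds. Let $\theta$ be as in (2.3), but with functions $g,g'$ of $Y$ bounded in absolute value by $M$. For $0<u\le\Lambda_r$, with probability at least $1-8ke^{-u}$,*

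$$
|\widehat\theta-\theta|\le C_kM^2\big(\gamma+\sqrt{u/\Lambda_r}\big),
$$

*where $C_k$ depends only on $k$.*

*Proof.* Let $V_t$ and $D_t$ be the numbers of live and discarded rows in group $t$, summed over the subsamples. Let $\mathcal F_t$ be generated by groups $0,\ldots,t$ of all subsamples, including their refined levels.

**Step 1 (Counts).** If adapted indicators $I_i$ have conditional probabilities $p_i$, then $\exp(\sum I_i-2\sum p_i)$ is a supermartingale. Hence

$$
P\Big(\sum I_i>2\sum p_i+u\Big)\le e^{-u}. \tag{B.2}
$$

Given $\mathcal F_{t-1}$, the probabilities that the rows of group $t$ are live sum to at most $\lambda_tV_{t-1}$.

Now reveal the rows of group $t<r$ in order. A row can be discarded only if its refined level of covariate $i_{t+1}$ is that of an earlier live row in its group and subsample. This has conditional probability at most $\tau/L$ times the number of such rows. These probabilities sum to at most $\tau n_0V_t/L\le\gamma V_t$.

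We have $V_0=\Lambda_0$ and $u\le\Lambda_r\le\Lambda_t$. By (B.2) and induction, outside an event of probability $2re^{-u}$,

$$
V_t\le3^t\Lambda_t\quad(t\le r),\qquad D_t\le2\gamma3^t\Lambda_t+u\quad(t<r). \tag{B.3}
$$

**Step 2 (Marked sums).** Put $\psi_r=g'$ and $\psi_{t-1}=K_{i_t}\psi_t$. Then $|\psi_t|\le M$ and $\theta=E(g\psi_0)$. Let $S_t$ be the sum, over all live rows of group $t$, of the mark times $\psi_t$. Thus $ES_0=\Lambda_0\theta$ and $\widehat\theta=S_r/\Lambda_r$.

For a refined level $(z,e)$ of covariate $j=i_t$,

$$
E\big[I\{O\text{ has refined level }(z,e)\}\psi_t(O)\big]=\frac{\pi_j(z)}{e_j}E(\psi_t\mid Z_j=z)=\frac{\tau}{L_j}\psi_{t-1}(z).
$$

Summing over the kept rows gives

$$
|E(S_t\mid\mathcal F_{t-1})-\lambda_tS_{t-1}|\le\lambda_tM^2D_{t-1}. \tag{B.4}
$$

Given $\mathcal F_{t-1}$, the sum $S_t$ has independent terms bounded by $M^2$, and its variance is at most $M^4\lambda_tV_{t-1}$. On $\{V_{t-1}\le3^{t-1}\Lambda_{t-1}\}$, Bernstein's inequality yields

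$$
|S_t-E(S_t\mid\mathcal F_{t-1})|\le M^2\big(\sqrt{2\cdot3^t\Lambda_tu}+2u\big),
$$

except with conditional probability $2e^{-u}$. The same bound with $t=0$ holds for $S_0-ES_0$.

Divide by $\Lambda_t$ and use (B.3) and (B.4). Each of $|S_0/\Lambda_0-\theta|$ and $|S_t/\Lambda_t-S_{t-1}/\Lambda_{t-1}|$ is then bounded by a constant, depending only on $k$, times $M^2(\gamma+\sqrt{u/\Lambda_r})$. Summing over $t$ gives the claim. The total failure probability is at most $(4r+2)e^{-u}\le8ke^{-u}$. ∎

### B.2 Technical Lemmas for the Lower Bound

We first construct the least favourable model. In this subsection $T_r$ stands for $T_r(x_\kappa)$. If $k=1$, set $\omega_1=1$. If $k\ge2$, set

$$
\omega_r=c_*T_{r-1}T_r\quad(1\le r<k),\qquad \omega_k=c_*T_{k-1}(x_\kappa T_{k-1}-T_{k-2}),
$$

where $c_*$ is chosen to make these positive numbers integers. This is possible because $x_\kappa$ is rational.

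Let $U_1,\ldots,U_k$ be independent, with $U_r$ a sum of $\omega_r$ independent symmetric signs. Put $U_0=0$ and $\omega_0=0$, and define

$$
\xi_r=U_{r-1}+U_r,\qquad \Omega_r=\omega_{r-1}+\omega_r,\qquad 1\le r\le k .
$$

Distribute this chain over three *types*, and define the response:

$$
X_1=\xi_1,\qquad X_2=(\xi_2,\xi_4,\ldots),\qquad X_3=(\xi_3,\xi_5,\ldots),
$$

$$
Y=\sqrt{v/\omega_k}\;U_k=\sqrt{v/\omega_k}\,\sum_{r=1}^k(-1)^{k-r}\xi_r .
$$

An empty vector is regarded as a constant. The coordinates of any one $X_a$ involve disjoint sets of the $U_r$. Let $\mu_a$ be the law of $X_a$, and $\mathcal X_a$ its support.

Let $l_0=2^{\omega_1+\cdots+\omega_k}$, and let $l'$ be the largest multiple of $l_0$ not exceeding $l$. Since $l'\ge l/2$, replacing $l$ by $l'$ affects only constants. We write $l$ for $l'$ below.

A *labelling* $\sigma$ consists of maps $\sigma_a:\{1,\ldots,l\}\to\mathcal X_a$, for $a=1,2,3$, with $|\sigma_a^{-1}(x)|=l\mu_a(x)$. Given the signs, draw the $Z_a$ independently and uniformly from $\sigma_a^{-1}(X_a)$. Then $Z_a$ is uniform and $X_a=\sigma_a(Z_a)$. Hence $Y$ is an additive function of the first $\min\{k,3\}$ covariates.

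**Lemma B.3.** *For every labelling, this model satisfies Assumptions 1–3, also after adding any number of independent uniform covariates.*

*Proof.* We have $EY^2=v$ and $EY^4\le3$, and Assumption 2(a) holds. The case $k=1$ is immediate, so let $k\ge2$ and $\rho=1/x_\kappa$.

**Step 1 (Maximal correlation).** We show that the maximal correlation between $\xi_{\rm odd}=(X_1,X_3)$ and $\xi_{\rm even}=X_2$ is at most $\rho$. We use the standard method of bounding eigenvalues by a contracting coupling (Levin and Peres, 2017, Chapter 13).

Put $\phi_r=1/T_{r-1}$ for $1\le r\le k$, and $\phi_0=\phi_{k+1}=0$. Let $\deg(r)$ equal 1 for $r\in\{1,k\}$ and 2 otherwise. The recurrence $T_{r-2}+T_r=2x_\kappa T_{r-1}$ and the definition of $\omega_k$ give $\Omega_r=c_*x_\kappa T_{r-1}^2\deg(r)$. Consequently,

$$
\frac{\omega_{r-1}\phi_{r-1}+\omega_r\phi_{r+1}}{\Omega_r}=\frac{c_*T_{r-1}\deg(r)}{\Omega_r}=\rho\phi_r. \tag{B.5}
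$$

For a function $f$ of either vector, let $[f]$ be the smallest number such that increasing any coordinate $\xi_r$ by 2 changes $f$ by at most $[f]\phi_r$. Each vector ranges over a product of arithmetic progressions, so $[f]=0$ only for constants.

Condition on one of the two vectors. The signs within each of its coordinates are then arranged uniformly, independently across coordinates. Any remaining signs keep their original law. An increase of $\xi_r$ by 2 can be coupled by flipping a uniformly chosen negative sign of $\xi_r$. By symmetry, the flipped position is uniform among the $\Omega_r$ positions.

With probability $\omega_{r-1}/\Omega_r$, the flip raises $\xi_{r-1}$ by 2. Otherwise it raises $\xi_{r+1}$ by 2, or leaves the other vector unchanged if $r=k$. By (B.5), conditional expectation in either direction multiplies $[f]$ by at most $\rho$.

The squared maximal correlation is the largest eigenvalue of $f\mapsto E\{E(f\mid\xi_{\rm even})\mid\xi_{\rm odd}\}$ on centered functions. A corresponding eigenfunction has $[f]>0$, so this eigenvalue is at most $\rho^2$.

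**Step 2 (Eigenvalues).** Let $f_a\in H_a$. Conditioning on the types and applying Step 1 gives $|\langle f_1+f_3,f_2\rangle|\le\rho\|f_1+f_3\|\|f_2\|$. Also, $Z_1$ and $Z_3$ are independent. Therefore

$$
(1-\rho)\sum_a\|f_a\|^2\le\Big\|\sum_af_a\Big\|^2\le(1+\rho)\sum_a\|f_a\|^2 .
$$

For a uniform covariate, the map $F_a$ of Lemma B.1 annihilates constant vectors and is an isometry on their orthogonal complement. Hence the nonzero eigenvalues of $\Sigma_T$ and $\Sigma$ lie in $[1-\rho,1+\rho]$. Assumption 2 follows, because $1+\rho\le2$, $(1+\rho)/(1-\rho)=\kappa$ and $1-\rho\ge1/\kappa$.

**Step 3 (Signal).** By (2.1), it suffices to prove $\Delta_a\ge T_{k-1}^{-2}$ for every active $a$. Let

$$
\zeta=\sum_{r=1}^k(-1)^{k-r}U_r/\omega_r .
$$

For $r\ge2$, exchangeability gives $E(U_{r-1}/\omega_{r-1}\mid\xi_r)=E(U_r/\omega_r\mid\xi_r)$. Hence $E(\zeta\mid X_2)=E(\zeta\mid X_3)=0$, and $\zeta$ is orthogonal to $H_2+H_3$. Since $\langle\zeta,U_k\rangle=1$ and $\|\zeta\|^2=\sum_r\omega_r^{-1}$, we obtain

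$$
\Delta_1\ge\Big(\omega_k\sum_{r=1}^k\omega_r^{-1}\Big)^{-1}.
$$

Write $x_\kappa=\cosh\vartheta$. Telescoping the differences $\tanh r\vartheta-\tanh(r-1)\vartheta$ gives the first identity below, and the addition formula gives the second:

$$
\sum_{r<k}\frac{c_*}{\omega_r}=\frac{\tanh\{(k-1)\vartheta\}}{\sinh\vartheta},\qquad
\frac{\omega_k}{c_*}=\cosh\{(k-1)\vartheta\}\sinh\{(k-1)\vartheta\}\sinh\vartheta .
$$

Thus $\omega_k\sum_r\omega_r^{-1}=1+\sinh^2\{(k-1)\vartheta\}=T_{k-1}^2$, as required.

Now let $a\in\{2,3\}$ be active. If $X_a$ contains $\xi_k$, the other covariates are jointly independent of $Y$, and $\Delta_a=1$. Otherwise $k\ge3$ and $X_a$ contains $\xi_{k-1}$. The other types are then functions of $U_1,\ldots,U_{k-2}$ and $\xi_k$. The best predictor of $U_k$ from these is $\omega_k\xi_k/\Omega_k$. Hence

$$
\Delta_a\ge\frac{\omega_{k-1}}{\Omega_k}=\frac{T_{k-2}}{x_\kappa T_{k-1}}\ge T_{k-1}^{-2}. \qquad∎
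$$

We next show that small trees of rows cannot distinguish $Z_1$ from an irrelevant covariate. Define

$$
W(y,x_1,x_2,x_3)=\frac{P(Y=y,X_1=x_1,X_2=x_2,X_3=x_3)}{\mu_1(x_1)\mu_2(x_2)\mu_3(x_3)},\qquad
W_0(y,x_2,x_3)=\sum_{x_1}\mu_1(x_1)W .
$$

Given $\sigma$, a row $(y,z_1,z_2,z_3)$ has probability $l^{-3}W\{y,\sigma_1(z_1),\sigma_2(z_2),\sigma_3(z_3)\}$. Replacing $W$ by $W_0$ makes $Z_1$ independent of everything else. Note that $W\le C_1W_0$, where $C_1=1/\min_x\mu_1(x)$.

For a dataset of $n$ rows, form the bipartite graph that joins row $i$ to the three level vertices $(a,z_{ia})$. Give each level vertex $(a,z)$ an independent type with law $\mu_a$. For a connected component $\mathcal C$, let $\Phi(\mathcal C)$ be the expectation over these types of the product of $W$ over the rows of $\mathcal C$. The responses are held at their observed values. Define $\Phi_0(\mathcal C)$ in the same way from $W_0$.

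**Lemma B.4.** *If $\mathcal C$ is a tree with at most $2k-1$ rows, then $\Phi(\mathcal C)=\Phi_0(\mathcal C)$.*

*Proof.* Deleting a level vertex of covariate $a$ splits the tree into *branches*. The *message* $G(x)$ of a branch is the expected product of $W$ over its rows, given that the deleted vertex has type $x$. If row $i$ attaches the branch to that vertex, then

$$
G(x)=E\Big\{I(Y=y_i)\prod_{a'\ne a}G_{a'}(X_{a'})\ \Big|\ X_a=x\Big\}. \tag{B.6}
$$

Here $G_{a'}$ is the product of the messages of the branches at $(a',z_{ia'})$ that do not contain row $i$. The expectation is under the model constructed above.

We claim that the message of a branch with $t$ rows depends only on coordinates $\xi_r$ with $r\ge k-t+1$. Use induction on $t$. The branches entering the right side of (B.6) have at most $t-1$ rows. Their messages therefore depend only on the $\xi_r$ with $r\ge k-t+2$. Since $Y$ is a function of $U_k$, the integrand depends only on the $U_r$ with $r\ge k-t+1$. For $t=1$ this holds because the products are empty.

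The coordinates $\xi_r$ of $X_a$ with $r\le k-t$ share no $U$ with the integrand or with the other coordinates of $X_a$. They can thus be dropped from the conditioning, which proves the claim. In particular, at a vertex of covariate 1, every branch with at most $k-1$ rows has a constant message.

We now prove the lemma by induction on the number of rows. If every vertex of covariate 1 is a leaf, integrating out their types turns each $W$ into $W_0$. Otherwise, choose such a vertex with at least two branches. At most one branch has $k$ or more rows, so at most one message is nonconstant. The expectation of the product of the messages is therefore the product of their expectations.

It follows that $\Phi(\mathcal C)$ is the product of $\Phi$ over the smaller trees obtained by giving each branch its own copy of the vertex. The same factorization holds for $\Phi_0$, because $W_0$ does not involve the type of that vertex. The induction hypothesis completes the proof. ∎

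**Lemma B.5.** *Let $\mathbb P$ be the law of $n$ rows $(Y,Z_1,Z_2,Z_3)$ generated with one uniformly random labelling. There is a law $\mathbb Q$, under which the $Z_{i1}$ are i.i.d. uniform and independent of all other entries, such that*

$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le C\min\{n,\ n^{2k}/l^{2k-1}+n^2/l^2\}.
$$

*Proof.* Replacing $W$ by $W_0$ in $\mathbb P$ gives an admissible law with divergence at most $n\log C_1$. This suffices when $n>c_0l$, for any fixed $c_0>0$. It remains to prove the second bound for $n\le c_0l$, where $c_0\le1/2$ is chosen below.

Define two finite measures on datasets by

$$
\widetilde{\mathbb P}=l^{-3n}\prod_{\mathcal C}\Phi(\mathcal C),\qquad \widetilde{\mathbb Q}=l^{-3n}\prod_{\mathcal C}\Phi_0(\mathcal C).
$$

The second equals $l^{-3n}E\prod_iW_0$ under independent types, so it does not depend on the $z_{i1}$. Let $\Xi$ be its total mass and put $\mathbb Q=\widetilde{\mathbb Q}/\Xi$. This law is admissible, and

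$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=E_{\mathbb P}\log\frac{\mathbb P}{\widetilde{\mathbb P}}+E_{\mathbb P}\log\frac{\widetilde{\mathbb P}}{\widetilde{\mathbb Q}}+\log\Xi .
$$

**Step 1 (The first term).** Both $\mathbb P$ and $\widetilde{\mathbb P}$ average $l^{-3n}\prod_iW$ over the types of the observed levels. For covariate $a$, the former uses the law $\chi_a$ of sampling without replacement from a population of size $l$ with proportions $\mu_a$. The latter uses the corresponding law $\widetilde\chi_a$ with replacement. By the log-sum inequality, the first term is at most $\sum_aE\log(\chi_a/\widetilde\chi_a)$, evaluated at the true types of the observed levels.

For fixed $a$, the entries $Z_{ia}$ are i.i.d. uniform under every labelling, so they are independent of $\sigma_a$. Given these entries, the true types of the observed levels therefore have law $\chi_a$. The conditional expectation of the $a$th summand is then $\mathrm{KL}(\chi_a\|\widetilde\chi_a)$, for at most $n$ draws.

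After $i$ draws, the remaining proportion of type $x$ has mean $\mu_a(x)$ and variance $\mu_a(x)\{1-\mu_a(x)\}i/\{(l-1)(l-i)\}$. Apply the chain rule and bound each divergence by the chi-squared divergence. This gives the following estimate, of a kind due to Stam (1978):

$$
\mathrm{KL}(\chi_a\|\widetilde\chi_a)\le\sum_{i<n}\frac{(|\mathcal X_a|-1)\,i}{(l-1)(l-i)}\le\frac{Cn^2}{l^2}.
$$

**Step 2 (The second term).** Call a row *bad* if its component contains a cycle or has at least $2k$ rows. By Lemma B.4 and $W\le C_1W_0$, the logarithm in the second term is at most $\log C_1$ times the number of bad rows. We bound the expected number conditionally on $\sigma$, so that the rows are independent.

A row in a component with at least $2k$ rows belongs to a tree on exactly $2k$ rows, each edge of which records agreement in one covariate. Fix the rows, the tree and the covariate on each edge. Since every covariate is uniform, removing leaves one at a time shows that all the agreements hold with probability $l^{-(2k-1)}$. Such components therefore contribute at most $Cn^{2k}/l^{2k-1}$ rows in expectation.

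Every other bad component has fewer than $2k$ rows and contains a cycle through $r$ rows, with $2\le r<2k$. A given cycle imposes $r$ equalities on disjoint pairs of entries. The law of $(Z_1,Z_2,Z_3)$ is at most a constant times the uniform law, so the cycle has probability at most $Cl^{-r}$. These components contribute at most $C\sum_{r=2}^{2k-1}(n/l)^r\le Cn^2/l^2$ rows in expectation.

**Step 3 (The third term).** Assign independent types to all $l$ levels of covariates 2 and 3. Let $\delta_a$ be the vector of empirical type proportions minus $\mu_a$. The function $\sum_yW_0(y,x,x')$ has mean one in either argument when the other is fixed. Summing $\widetilde{\mathbb Q}$ over all datasets thus gives

$$
\Xi=E(1+\Psi)^n,\qquad \Psi=\sum_{y,x,x'}\delta_2(x)\delta_3(x')W_0(y,x,x')\ge-1 .
$$

Independence gives $E\Psi=0$. Moreover, $|\Psi|\le C(|\delta_2|^2+|\delta_3|^2)$. By Hoeffding's inequality, $E\exp(2c_0l|\Psi|)\le C$ for a sufficiently small constant $c_0$. For $n\le c_0l$ we conclude that

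$$
\Xi\le Ee^{n\Psi}\le1+n^2E\big(\Psi^2e^{n|\Psi|}\big)\le1+Cn^2/l^2 .
$$

Adding the three bounds proves the lemma. ∎
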